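# The Fusion Threshold for Multi-view Subspace Clustering with Weak Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view subspace methods are used in the hope that several views succeed where each one fails. The Atomic Recovery Property cannot certify this, because it holds only if it holds in every view. We study the question in a noisy Gaussian model with $N$ samples and a fixed number of balanced classes. The views are randomly oriented, have dimension proportional to $N$, and are jointly below a spectral threshold. The latent covariances are bounded, and the squared latent dimensions sum to $O(N)$. Subject to this, the number of views, the angles between class subspaces and the correlations between views are arbitrary.

We introduce an explicit *fusion matrix* with top eigenvalue $\Lambda$. If $\Lambda>1$, a polynomial-time algorithm that knows the latent covariances returns an affinity matrix that is better than chance. If $\Lambda<1$, no polynomial of degree $N^{1/30}$ is asymptotically correlated with the true affinity. For two symmetric classes and sufficiently weak views, no method at all beats chance when $\Lambda<1$. We also exhibit a regime in which a constant number of views suffices statistically, while low-degree polynomials need order $N$ views.

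## 1 Introduction

High-dimensional data from several classes often lie near a union of low-dimensional subspaces. Subspace clustering and classification use this structure to decide which samples belong together [Elhamifar and Vidal, 2013]. When each sample is observed through several sensors or feature maps, every class has one subspace per view, and the views must be fused [Shekhar *et al.*, 2013].

### 1.1 Multi-view Subspace-Preserving Recovery

A representation or an affinity matrix is subspace-preserving if it links only samples of the same class. For one view, Kaba *et al.* [2021] characterized when basis pursuit has this property. Sufficient conditions under noise appear in [Soltanolkotabi *et al.*, 2014; Wang and Xu, 2016]. For several views, Wang [2024] introduced the Atomic Recovery Property (ARP), which is necessary and sufficient for joint sparse representation to be subspace-preserving for every test sample. Wang *et al.* [2025] treated a regularized model.

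A stated motivation of [Wang, 2024] is to justify the empirical advantage of multi-view methods. However, ARP quantifies over all test samples, including those that vanish outside one view. On such samples the multi-view atomic norm is the single-view norm. Hence ARP implies that every view already succeeds alone.

### 1.2 Consistent and Complementary Views

Two reasons are usually given for the benefit of fusion. Views are *consistent*, in that their latent coefficients are correlated. They are also *complementary*, in that they separate different classes. We ask what each effect is worth, and when a collection of individually inadequate views becomes adequate. To answer this, we consider all methods rather than one convex program, at a noise level where beating chance is already difficult.

### 1.3 Paper Contributions

We work in the Gaussian model of Section 2.2, under its assumptions (A1)–(A3) of proportional dimensions, weak views and balanced classes.

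1. We define a $K^2\times K^2$ fusion matrix, where $K$ is the number of classes, with top eigenvalue $\Lambda$. Given the latent covariances, a polynomial-time algorithm beats chance when $\Lambda>1$ (Theorem 1). Polynomials of degree $N^{1/30}$ fail when $\Lambda<1$ (Theorem 2).
2. For two symmetric classes and spectral parameter $\rho\le1/3$, every method fails when $\Lambda<1$. For general $K$ and $\rho<1/K$, every method fails when $\Lambda$ is below an explicit constant (Theorem 3).
3. We evaluate $\Lambda$ for consistent views, for complementary views, and for views that are individually independent of the labels. We derive consequences for clustering and classification, including a gap between $O(1)$ and order $N$ views (Theorem 4).

### 1.4 Paper Organization

Section 2 states the model. Section 3 proves the main results and compares them with earlier work. Sections 4 and 5 treat clustering and classification, and Section 6 concludes.

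## 2 Preliminaries and Problem Formulation

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The trace of a matrix is $\mathrm{tr}$, and the trace of an operator on matrices is $\mathrm{Tr}$. Limits are taken as $N\to\infty$ with $K\ge2$ and $\epsilon\in(0,1/3]$ fixed. Constants $C$ depend only on $K$ and $\epsilon$ unless stated otherwise. Table 1 lists the main symbols.

| Notation | Description |
|---|---|
| $N$, $V$, $K$ | numbers of samples, views and classes |
| $d_v$, $p_v$ | ambient and latent dimensions of view $v$ |
| $z_i\in[K]$ | label of sample $i$ |
| $\Pi_{ij}=K\mathbf 1\{z_i=z_j\}-1$ | centered true affinity |
| $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^T/K$ | centering projection on $\mathbb R^K$ |
| $\Sigma_k$ | latent covariance of class $k$ |
| $\bar\Sigma$, $\Delta_k$ | $K^{-1}\sum_k\Sigma_k$ and $\Sigma_k-\bar\Sigma$ |

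Table 1: Main symbols.

### 2.2 The Noisy Multi-view Model

Let $\Sigma_1,\dots,\Sigma_K$ be positive semidefinite matrices on $\bigoplus_v\mathbb R^{p_v}$, with blocks $\Sigma_k^{vw}$. The labels are independent and uniform. Given the labels, the latent vectors $\mathbf s_i=(\mathbf s_i^v)_v\sim\mathcal N(0,\Sigma_{z_i})$ are independent. We observe

$$\mathbf x_i^v=d_v^{-1/2}\,\mathbf U^v\mathbf s_i^v+\boldsymbol\zeta_i^v ,\qquad i\in[N],\ v\in[V]. \tag{1}$$

The unknown matrices $\mathbf U^v\in\mathbb R^{d_v\times p_v}$ and the noise vectors $\boldsymbol\zeta_i^v$ have independent standard Gaussian entries. Thus class $k$ lies near the subspace $\mathbf U^v\,\mathrm{range}(\Sigma_k^{vv})$ in view $v$. Stacking the views gives the data matrix $\mathbf X=\mathbf S+\text{noise}$.

Consider the space of tuples $\mathbf M=(\mathbf M^v)_v$ with $\mathbf M^v\in\mathbb R^{p_v\times p_v}$. For symmetric block matrices $A,B$, define

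$$(\mathcal T[A,B]\,\mathbf M)^v=\sum_w\frac{N}{\sqrt{d_vd_w}}\,A^{vw}\,\mathbf M^w B^{wv}.$$

With $\tilde{\mathbf M}=\mathrm{diag}(\mathbf M^v/\sqrt{d_v})$, its quadratic form is $N\,\mathrm{tr}(\tilde{\mathbf M}^TA\tilde{\mathbf M}B)$. The operator is self-adjoint, and it is positive semidefinite when $A$ and $B$ are. Put $\bar{\mathcal T}=\mathcal T[\bar\Sigma,\bar\Sigma]$ and $\rho=\|\bar{\mathcal T}\|$. We use three assumptions.

- **(A1) Scaling.** $\epsilon\le d_v/N\le1/\epsilon$, $\|\Sigma_k\|\le1/\epsilon$ and $\sum_vp_v^2\le N/\epsilon$.
- **(A2) Weak views.** $\rho\le1-\epsilon$.
- **(A3) Balance.** For all $\ell\ge1$ and $v_1,\dots,v_\ell$, the number $\mathrm{tr}(\Sigma_k^{v_1v_2}\bar\Sigma^{v_2v_3}\cdots\bar\Sigma^{v_\ell v_1})$ does not depend on $k$.

Assumption (A1) allows a few views with $p_v\asymp\sqrt N$, or order $N$ views with bounded $p_v$. For one view, $\rho=N\|\bar\Sigma\|^2/d_1$, and (A2) says that the spikes are below the threshold of Baik *et al.* [2005].

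Assumption (A3) is the analogue of equal degrees in a block model. It holds whenever a group of block-diagonal orthogonal matrices permutes the $\Sigma_k$ transitively by conjugation. We call two classes *symmetric* if one such matrix swaps $\Sigma_1$ and $\Sigma_2$.

### 2.3 Problem Formulation

**Definition 1.** *The advantage $\mathrm{adv}(\mathbf W)$ of an affinity matrix $\mathbf W\in[0,1]^{N\times N}$ computed from $\mathbf X$ is the average over $i\ne j$ of*

$$\mathbb E[W_{ij}\mid z_i=z_j]-\mathbb E[W_{ij}\mid z_i\ne z_j]=\tfrac K{K-1}\,\mathbb E[W_{ij}\Pi_{ij}].$$

The ideal subspace-preserving affinity has advantage one. An affinity independent of the labels has advantage zero. We consider three questions.

1. When can a positive advantage be attained efficiently?
2. When is it unattainable?
3. How do consistency and complementarity enter the answer?

## 3 Main Results

### 3.1 The Fusion Matrix

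**Definition 2.** *Let $\mathcal G=(I-\bar{\mathcal T})^{-1}$ and $\mathcal H_{kl}=\mathcal G^{1/2}\mathcal T[\Delta_k,\Delta_l]\,\mathcal G^{1/2}$. The fusion matrix is the Gram matrix*

$$\mathbf F_{(k,k'),(l,l')}=\frac{\mathrm{Tr}(\mathcal H_{kk'}\mathcal H_{ll'})}{2NK^2},$$

*and $\Lambda$ is its largest eigenvalue.*

Replacing $\mathcal G$ by $\sum_{a\le L}\bar{\mathcal T}^a$ defines $\mathbf F_L$ and $\Lambda_L$. By (A1) and (A2), $\Lambda_L\le C$ and $|\Lambda-\Lambda_L|\le C(1-\epsilon)^L$.

If the views are independent given the labels, all the operators are block diagonal. Then $\mathbf F$ is the sum of the fusion matrices of the views. The following formulas come from direct substitution, and (A3) holds in each case.

**Example 1 (Independent views).** Let $p_v=Kr_v$, and let $\mathbf E_k$ project onto the $k$-th block of $r_v$ coordinates. Take $\Sigma_k^{vv}=\beta_v\mathbf E_k$ and zero off-diagonal blocks. The class subspaces are then independent and uniformly random. With $\rho_v=N\beta_v^2/(K^2d_v)$, we have $\rho=\max_v\rho_v$ and

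$$\Lambda=\sum_v\Lambda^{(v)},\qquad \Lambda^{(v)}=\frac{K^2}{2N}\Big(\frac{r_v\rho_v}{1-\rho_v}\Big)^2. \tag{2}$$

**Example 2 (Consistent views).** Take $r_v=r$ and $\Sigma_k^{vw}=\sqrt{\beta_v\beta_w}\,\alpha_{vw}\mathbf E_k$ for a correlation matrix $\alpha$. With $T_{vw}=\sqrt{\rho_v\rho_w}\,\alpha_{vw}^2$, we have $\rho=\|\mathbf T\|$ and

$$\Lambda=\frac{K^2r^2}{2N}\,\mathrm{tr}\big[\mathbf T^2(\mathbf I-\mathbf T)^{-2}\big].$$

By convexity of $x^2/(1-x)^2$, this is at least (2).

**Example 3 (Complementary views).** In Example 1, let view $v$ split the classes into $K_v$ equal groups, with one subspace per group. Then

$$\mathbf F=\sum_v\Lambda^{(v)}\,\mathbf Q_v\otimes\mathbf Q_v .$$

Here $\Lambda^{(v)}$ is computed with $K_v$ in place of $K$, and $\mathbf Q_v$ projects onto the centered vectors that are constant on the groups. Two equally strong bipartitions whose sign vectors have correlation $\alpha$ give $\Lambda=(1+\alpha^2)\Lambda^{(1)}$.

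**Example 4 (Views that are useless alone).** Let $K=V=2$, $p_v=r$ and $d_v=d$. Take $\Sigma_k^{vv}=\beta\mathbf I$ and $\Sigma_k^{12}=(-1)^k\alpha\beta\mathbf I$ with $|\alpha|\le1$. The classes are symmetric, and each view is independent of the labels. Nevertheless, with $\rho=N\beta^2/d$,

$$\Lambda=\frac{r^2\alpha^4\rho^2}{N(1-\rho)^2}.$$

### 3.2 Loop Expansion

A *feature* is a coordinate of one view. We identify the entries of $\mathbf X$ with the edges of the complete bipartite graph between samples and features. A *loop* is a closed walk $\omega=(i_1,a_1,\dots,i_\ell,a_\ell)$ of length $2\ell$. If the feature $a_j$ belongs to view $v_j$, the value of the loop is

$$\phi_\omega(z)=(d_{v_1}\cdots d_{v_\ell})^{-1}\,\mathrm{tr}\big(\Sigma_{z_{i_1}}^{v_\ell v_1}\Sigma_{z_{i_2}}^{v_1v_2}\cdots\Sigma_{z_{i_\ell}}^{v_{\ell-1}v_\ell}\big). \tag{3}$$

A *pairing* of a list of edges consists of two perfect matchings. One joins edges with a common sample, and the other joins edges with a common feature. Alternating between them splits the list into loops. Multiplying out the definition of $\mathcal T$ gives

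$$\mathrm{Tr}\prod_{j=1}^\ell\mathcal T[A_j,B_j]=\sum_{v_1,\dots,v_\ell}\Big(\prod_j\frac N{d_{v_j}}\Big)\mathrm{tr}(A_1^{v_1v_2}\cdots A_\ell^{v_\ell v_1})\,\mathrm{tr}(B_1^{v_1v_2}\cdots B_\ell^{v_\ell v_1}). \tag{4}$$

**Lemma 1.** *Assume (A1).*

*(a) $\mathbb E[S_{e_1}\cdots S_{e_k}\mid z]=\sum_\pi\prod_{\omega\in\pi}\phi_\omega(z)$, where $\pi$ ranges over the pairings of $e_1,\dots,e_k$.*

*(b) Replace the covariances in (3) by any fixed symmetric matrices of norm at most $2/\epsilon$. As a function of $(v_1,\dots,v_\ell)$, the result has $\ell_2$ norm at most $C^\ell N^{1/2-\ell}$.*

*(c) If every summation variable occurs in at least two of the nonnegative functions $f_j$, then $\sum\prod_jf_j\le\prod_j\|f_j\|_2$.*

*Proof.* Part (a) is Wick's formula, applied to the $\mathbf s_i$ and to the $\mathbf U^v$. For (b), take $B_j=A_j$ in (4). The operators have norm at most $C$ and act on a space of dimension at most $N/\epsilon$. Part (c) is a form of Finner's inequality [Finner, 1992]. It follows by summing one variable at a time, using Cauchy–Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$. □

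A *link* is a loop with two marked visits, at samples $i$ and $j$, whose other samples are visited only once. Averaging over the other labels replaces their covariances by $\bar\Sigma$. By (A3), the result is

$$\mu_\omega+K\,\mathbf B_\omega(z_i,z_j).$$

Here $\mu_\omega$ is (3) with $\bar\Sigma$ everywhere, and $K\mathbf B_\omega(k,l)$ has $\Delta_k,\Delta_l$ at the marked visits instead. The rows and columns of $\mathbf B_\omega$ sum to zero. When two centered links share one marked sample, averaging over its label multiplies their matrices $\mathbf B$.

The *type* $\theta$ of a link, read from $i$ in one of its two directions, records its views and the numbers $a,b$ of unmarked samples on its two arcs. Give the type the weight $n_\theta=\frac12N^{a+b}\prod_jd_{v_j}$. The factor $\frac12$ accounts for the two directions.

**Lemma 2.** *Assume (A1)–(A3). Sum over sequences of $h$ types with $a,b\le L\le\infty$, using the weight $N^{h-1}\prod_jn_{\theta_j}$. Then*

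$$\sum\|\mathbf B_{\theta_1}\cdots\mathbf B_{\theta_h}\|_F^2\le K\Lambda_L^h/N,\qquad \sum\big(\mathrm{tr}\,\mathbf B_{\theta_1}\cdots\mathbf B_{\theta_h}\big)^2=\mathrm{tr}(\mathbf F_L^h)/N\ge\Lambda_L^h/N .$$

*Proof.* By (4), $\sum_\theta n_\theta\mathbf B_\theta\otimes\mathbf B_\theta=\mathbf F_L/N$. Take the $h$-th power. Then use $\|\mathbf B\|_F^2=\langle\mathrm{vec}\,\mathbf I,(\mathbf B\otimes\mathbf B)\,\mathrm{vec}\,\mathbf I\rangle$, $(\mathrm{tr}\,\mathbf B)^2=\mathrm{tr}(\mathbf B\otimes\mathbf B)$ and $\mathbf F_L\succeq0$. □

### 3.3 Recovery above the Threshold

**Theorem 1.** *Assume (A1)–(A3) and $\Lambda\ge1+\epsilon$. Given $\mathbf X$ and the matrices $\Sigma_k$, a randomized algorithm using $N^C$ arithmetic operations returns $\mathbf W$ with $\mathrm{adv}(\mathbf W)\ge1/C$ for all large $N$.*

*Proof.* Choose $L\le C$ with $\Lambda_L\ge1+\epsilon/2$, and let $m=\lceil2\log N/\log\Lambda_L\rceil$. A *bead* is a link that is a simple cycle with $a,b\le L$. Its marked samples are its *joints*. A *chain* $\gamma$ is a sequence of $m$ beads leading from sample 1 to sample 2, in which consecutive beads share a joint and there are no other common vertices. The only cycles of a chain are its beads.

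Let $\mathbf B_\gamma$ be the product of the bead matrices, and let $X^\omega$ be the product of the entries of $\mathbf X$ on $\omega$. Define

$$w_\gamma=\mathrm{tr}\,\mathbf B_\gamma,\qquad f_\gamma=w_\gamma\prod_{\omega\in\gamma}(X^\omega-\mu_\omega),\qquad \hat\Pi_{12}=N\Lambda_L^{-m}\sum_\gamma f_\gamma .$$

The proof has three steps.

1) **Step 1:** $\sum_{\gamma,\gamma'}|\mathbb Ef_\gamma f_{\gamma'}|\le C\Lambda_L^{2m}/N^2$.
2) **Step 2:** $\mathbb E[\hat\Pi_{12}\Pi_{12}]\ge1-o(1)$.
3) **Step 3:** Compute and round the estimator.

**Proof of Step 1.** A noise variable survives the expectation only on an edge common to both chains. So $\mathbb E[f_\gamma f_{\gamma'}\mid z]$ equals $w_\gamma w_{\gamma'}$ times a sum over *diagrams*. A diagram consists of a set $E_0$ of common edges, on which the noise is taken, and a pairing of the remaining edges of $\gamma\sqcup\gamma'$. Each loop contributes $\phi_\omega(z)$, except that a loop which is a bead contributes $\phi_\omega(z)-\mu_\omega$.

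Let $J$ be the graph formed by the common vertices and $E_0$, and suppose it has $t+1$ components. Let $\Gamma$ be the multigraph obtained by gluing the chains along $J$. A bead is *matched* if all its edges lie in $E_0$, in which case it is a bead of both chains. Let each chain have $n$ matched beads, and let there be $c$ loops. By Euler's formula, $\Gamma$ has cycle rank $b=2m-n+t$. Define the defect

$$u=2b-2m-c=2(m-n)+2t-c .$$

The loops and the matched beads are edge-disjoint even subgraphs of $\Gamma$. Hence $c+n\le b$, which gives $u\ge t$.

*A small defect forces a regular diagram.* Call a bead *odd* if it is neither matched nor a loop. Call an odd bead *partial* if it has an edge in $E_0$. Let their numbers, over both chains, be $n_o$ and $n_p$.

A component of $J$ meets an interval of beads in each chain. It meets each unmatched bead of the interval in a vertex or a path, so it contains exactly two ends of edges of that bead outside $E_0$. An unmatched bead in the interior of the interval is partial, and it is interior for only one component. Hence at most $2n_p+8(t+1)$ ends of edges outside $E_0$ lie on $J$.

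A loop that uses both chains switches between them at least twice, so it consumes four of these ends. Any other loop that is not a bead is a union of at least two odd, non-partial beads. Therefore

$$c\le\big[2(m-n)-n_o\big]+\big[n_p/2+2(t+1)\big]+(n_o-n_p)/2,$$

which gives $n_o\le2u+4$.

Call a bead *free* if it is a loop with no vertex in $J$. Call it a *twin* if it is matched and has the same two joints in both chains. All other beads are *exceptional*. At most $4(t+1)$ beads are loops touching $J$, because they must be ends of the intervals above. A matched bead with two matched neighbors is a twin. So there are at most $C(u+1)$ exceptional beads.

The other beads form at most $C(u+1)$ maximal *runs*. Each run consists entirely of free beads or entirely of twins, and its interior vertices belong to no bead outside it. A run of twins is a run in both chains, and we count it once.

*Summation.* The *shape* of a diagram records the positions of the runs and the correspondence between runs of twins. It also records the exceptional beads with their coincidences, $E_0$ and pairing, but without vertex names or views. There are at most $m^{C(u+1)}$ shapes of defect $u$.

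Fix a shape. Bound $|w_\gamma|$ by $\sqrt K$ times the product of the Frobenius norms of the matrices of its runs and exceptional beads. Do the same for $\gamma'$. Averaging over the interior labels of a free run gives $K$ times an entry of its matrix. By Lemma 2, every run of $h$ beads therefore contributes at most $K^2\Lambda_L^h/N$.

Each remaining vertex other than 1 and 2 has $O(N)$ choices once the views are fixed. Each feature of an exceptional bead also lies in a second bead or in a loop. Lemma 1(b,c) thus bounds the sum over views by one factor $C^\ell N^{1/2-\ell}$ for each exceptional bead and each non-free loop of length $2\ell$.

Applied formally to a run, the same count gives $N^{-1}$, which agrees with Lemma 2. So the total power of $N$ is

$$|V(\Gamma)|-2-|E(\Gamma)|+m+c/2=-1-u/2 .$$

Diagrams of defect $u$ hence contribute at most

$$m^{C(u+1)}\,\Lambda_L^{2m}\,N^{-1-u/2}. \tag{5}$$

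Since $m=O(\log N)$, the terms with $u\ge3$ sum to $o(\Lambda_L^{2m}/N^2)$. If there is no free bead, $\Lambda_L^{2m}$ in (5) improves to $\Lambda_L^m\le\Lambda_L^{2m}/N^2$. These terms are negligible as well.

*The remaining diagrams.* Suppose that $u\le2$ and that some bead is free. It separates 1 from 2 in its chain, so $t\ge1$. Deleting its edges and its non-joint vertices leaves a connected graph of cycle rank $b-2$. Hence $c-1+n\le b-2$, that is, $u\ge t+1$. Thus $t=1$ and equality holds.

The other loops and the matched beads then form a basis of the cycle space of the smaller graph. Being edge-disjoint, they include every cycle of that graph. So every bead is matched or is a loop.

It follows that the chains share their first $n_1$ and last $n_2$ beads, where $n_1+n_2=n$, and meet nowhere else apart from 1 and 2. Given the shared beads as part of $\gamma$, the two joints at which $\gamma'$ leaves them have at most $(2L+1)^2$ choices. By Cauchy–Schwarz and Lemma 2, the shared parts contribute at most $K^2(2L+1)^2\Lambda_L^n$. Each of the two middle parts contributes at most $K^2\Lambda_L^{m-n}/N$. The total for a given $n$ is at most

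$$K^6(2L+1)^2\,(n+1)\,\Lambda_L^{2m-n}/N^2 . \tag{6}$$

Summing over $n$ proves Step 1.

**Proof of Step 2.** Expand $\mathbb E[f_\gamma\Pi_{12}]$ in the same way. The pairing in which every bead is a loop contributes $w_\gamma^2$. For any sequence of types, only a fraction $O(m^2/N)$ of the vertex choices has a collision. By Lemma 2, these terms sum to $(1-o(1))\,\mathrm{tr}(\mathbf F_L^m)/N$.

Any other pairing has $m-u$ loops for some $u\ge1$, and at most $2u$ of its beads are not loops. The summation of Step 1 bounds these terms by $\sum_{u\ge1}m^{Cu}\Lambda_L^mN^{-1-u/2}=o(\Lambda_L^m/N)$.

**Proof of Step 3.** We use color coding [Alon *et al.*, 1995]. A chain has at most $M=4(L+1)m$ vertices. Color all vertices independently and uniformly with $M$ colors. A chain receives distinct colors with a probability $q_\gamma\ge e^{-M}$ that depends only on its size.

The sum of $f_\gamma/q_\gamma$ over such chains is computed by dynamic programming. The state consists of the number of beads, the current joint and the set of used colors, and it stores a $K\times K$ matrix. Each step enumerates one bead. This takes $N^C$ operations.

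Average over $\lceil Ne^M\rceil$ independent colorings. The mean squared error in $\sum_\gamma f_\gamma$ is at most $N^{-1}\sum|\mathbb Ef_\gamma f_{\gamma'}|$, which is negligible by Step 1.

We thus obtain, for every pair, an estimate with $\mathbb E\hat\Pi_{ij}\Pi_{ij}\ge1-o(1)$ and $\mathbb E\hat\Pi_{ij}^2\le C_0$. Clip it to $[-A,A]$ with $A=4KC_0$. This changes the first expectation by at most $KC_0/A=1/4$. Mapping $[-A,A]$ affinely onto $[0,1]$ gives $W_{ij}$ with $\mathbb EW_{ij}\Pi_{ij}\ge1/(4A)$. □

### 3.4 Failure of Low-Degree Polynomials below the Threshold

**Theorem 2.** *Assume (A1)–(A3) and $\Lambda\le1-\epsilon$. Every polynomial $f(\mathbf X)$ of degree $D\le N^{1/30}$ satisfies*

$$\big(\mathbb E[f\,\Pi_{12}]\big)^2\le CN^{-1/15}\,\mathbb E f^2 .$$

*Proof.* Let $\kappa$ denote a joint cumulant. Schramm and Wein [2022, Theorem 2.2] show that, under additive standard Gaussian noise, the ratio $(\mathbb Ef\Pi_{12})^2/\mathbb Ef^2$ is at most

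$$\sum_{k\le D}\frac1{k!}\sum_{e_1,\dots,e_k}\kappa(\Pi_{12},S_{e_1},\dots,S_{e_k})^2. \tag{7}$$

Their target is a function of the signal. Replacing $\Pi_{12}$ by $\mathbb E[\Pi_{12}\mid\mathbf S]$ changes neither side. We may assume $D\ge2$. Inserting Lemma 1(a) into the moment formula for cumulants gives

$$\kappa(\Pi_{12},S_{e_1},\dots,S_{e_k})=\sum_\pi\kappa_\pi,\qquad\kappa_\pi=\kappa\big(\Pi_{12},(\phi_\omega(z))_{\omega\in\pi}\big).$$

The *incidence graph* of $\pi$ joins each loop to each sample it visits, with one edge per visit. It also has a node for $\Pi_{12}$, joined to samples 1 and 2. By independence of the labels, $\kappa_\pi=0$ unless this graph is connected. Let $\delta$ be its cycle rank. Adding the features and their visits gives cycle rank $\delta'$, which is $\delta$ plus the number of repeated feature visits.

*Removing the sum over pairings.* For a fixed list of edges, at most $D^{2\delta'}$ connected pairings have a given $\delta'$. To see this, take a spanning tree containing the two edges at $\Pi_{12}$. Each of the $\delta'$ omitted visits has at most $D^2$ descriptions. After these visits are moved to new vertices, the loops are exactly the cycles of the resulting multigraph, so $\pi$ is determined. Cauchy–Schwarz now gives

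$$\Big(\sum_\pi\kappa_\pi\Big)^2\le2\sum_\pi(2D^2)^{\delta'}\kappa_\pi^2 .$$

Summing over lists and pairings with weight $1/k!$ is the same as summing over ordered families of $c$ rooted, oriented loops with weight $\frac1{c!}\prod_j\frac1{2\ell_j}$.

Fix the views of the feature visits. Each visit is new, with at most $d_v$ choices, or repeated, with at most $D$ choices and an extra factor $2D^2$. Since $D^4=o(N)$, summing over features gives at most $2\prod d_v$ and replaces $\delta'$ by $\delta$.

*Reducing the family.* Call a sample other than 1 and 2 *private* if it is visited exactly once. Every moment in $\kappa_\pi$ contains each loop at most once, so we may average over the private labels inside each loop.

A loop with just one non-private visit becomes constant by (A3), and then $\kappa_\pi=0$. The same conclusion holds if 1 or 2 is not visited. So after the private samples are removed, all degrees of the incidence graph are at least two. In particular $\delta\ge1$.

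Root each loop at one of its $q$ non-private visits, which changes $1/(2\ell)$ into $1/(2q)$. For $q\ge3$, sum the squared maximum of the averaged loop over its views and private samples. By (4), the result is at most

$$N^{-q}\sum_{k_1,\dots,k_q}\mathrm{Tr}\prod_j\big(\mathcal T[\Sigma_{k_j},\Sigma_{k_j}]\,\mathcal G\big)\le C^qN^{1-q}. \tag{8}$$

A loop with $q=2$ is a link. It may be replaced by $K\mathbf B_\omega$, since cumulants ignore additive constants.

Suppose that a sample other than 1 and 2 is visited by two links and by nothing else. Every moment containing exactly one of the two links vanishes. They may therefore be merged into one variable with the product matrix. Merge all maximal paths of links in this way.

Along such a path, each link may be rooted at either end, which turns its weight $1/4$ into the factor $1/2$ in $n_\theta$. The factor $1/c!$ cancels the choices of positions for the links in the ordered family. By Lemma 2, a path contributes at most $\sum_hK^3\Lambda^h/N\le C/N$. This is the bound (8) with $q=2$. None of these operations changes $\delta$.

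*Counting reduced families.* Call a node special if it is $\Pi_{12}$, 1 or 2, or has degree at least three. Since $\sum(\deg-2)=2\delta-2$, the special nodes have total degree at most $6\delta$. They are joined by at most $3\delta$ paths, and after merging each path has at most four edges.

So a reduced family has at most $\min(D,12\delta)$ visits and $c\le6\delta$ loops. Up to the names of the samples, there are at most $(CD)^{12\delta}$ such families. The moment formula bounds the cumulant by $K(c+1)^{c+1}\le KD^{6\delta+1}$ times the product of the maxima of the loop variables.

Finally, naming the samples and applying (8) gives the power $N^{-\delta}$, by Euler's formula. Hence (7) is at most $C\sum_{\delta\ge1}(CD^{28}/N)^\delta\le CN^{-1/15}$. □

### 3.5 Failure of All Methods

Write $\mathrm{KL}(Y)$ for the relative entropy of the law of $Y$ with respect to the standard Gaussian law. For a probability table $\mathbf R$ on $[K]^2$, put

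$$\mathcal T_{\mathbf R}=\sum_{k,l}R_{kl}\,\mathcal T[\Sigma_k,\Sigma_l],\qquad\Psi(\mathbf R)=-\tfrac12\log\det(I-\mathcal T_{\mathbf R}).$$

Let $\mathbf R_0$ be the uniform table, so that $\mathcal T_{\mathbf R_0}=\bar{\mathcal T}$. Let $I(\mathbf R)$ be the relative entropy of $\mathbf R$ with respect to $\mathbf R_0$.

Here $\Psi(\mathbf R_0)$ can be of order $N$, so we cannot expect a bounded second moment. We instead match two estimates of $\mathrm{KL}$ to within $o(N)$.

**Lemma 3.** *Let $Y$ be a bounded random vector $Z$ plus independent standard Gaussian noise. If $Z'$ is an independent copy of $Z$, then $\mathrm{KL}(Y)\le\frac12\log\mathbb Ee^{\langle Z,Z'\rangle}$.*

*Proof.* The log-likelihood ratio $F(y)=\log\mathbb Ee^{\langle Z,y\rangle-\|Z\|^2/2}$ is convex and Lipschitz. For such $F$ and a standard Gaussian vector $g$, the function $\Phi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda F(g)}$ is convex [Chen, 2024, Theorem 1]. We have $\Phi(1)=0$, $\Phi'(1)=\mathrm{KL}(Y)$ and $\Phi(2)=\frac12\log\mathbb Ee^{\langle Z,Z'\rangle}$. Convexity gives $\Phi'(1)\le\Phi(2)-\Phi(1)$. □

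**Lemma 4.** *Under (A1) and (A2), $\mathrm{KL}(\mathbf X)\ge\frac12\Psi(\mathbf R_0)-o(N)$.*

*Proof.* Let $\mathbf Y_t=\sqrt t\,\mathbf S+\text{noise}$. The I-MMSE identity [Guo *et al.*, 2005] gives

$$\mathrm{KL}(\mathbf X)=\tfrac12\int_0^1\mathbb E\big\|\mathbb E[\mathbf S\mid\mathbf Y_t]\big\|_F^2\,dt .$$

Fix $L$. For an edge $e$, let $h_e=\sum_\eta\nu_\eta Y_t^\eta$. The sum is over simple paths $\eta$ of length $2\ell-1$, $\ell\le L$, between the ends of $e$, and $\nu_\eta=\mathbb E[S_eY_t^\eta]$. Lemma 1(a) and (4) give

$$\sum_e\mathbb E[S_eh_e]=\sum_{e,\eta}\nu_\eta^2=\sum_{\ell\le L}t^{2\ell-1}\,\mathrm{Tr}\,\bar{\mathcal T}^\ell+o(N).$$

Expand $\sum_e\mathbb Eh_e^2$ into diagrams as in Theorem 1. If the two glued paths have cycle rank $b=0$, they coincide and carry only noise. These diagrams give $\sum\nu_\eta^2$.

A shape with $b\ge1$ has $c\le b$ loops. By Lemma 1(b,c), it contributes $O(N^{1-b+c/2})=O(\sqrt N)$, uniformly in $t\le1$. The number of shapes depends only on $L$.

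Now use $\mathbb E(\mathbb E[S_e\mid\mathbf Y_t])^2\ge2\mathbb ES_eh_e-\mathbb Eh_e^2$ and integrate over $t$. We get $\mathrm{KL}(\mathbf X)\ge\sum_{\ell\le L}\mathrm{Tr}\,\bar{\mathcal T}^\ell/(4\ell)-o(N)$. The omitted tail of this series is at most $CN(1-\epsilon)^L$, and $L$ is arbitrary. □

**Theorem 3.** *Assume (A1)–(A3) and one of the following:*

*(i) there are two symmetric classes, $\rho\le1/3$ and $\Lambda\le1-\epsilon$;*

*(ii) $K\rho\le1-\epsilon$ and $\Lambda\le\epsilon/(2K)$.*

*Then $\mathbb E(\mathbb E[\Pi_{12}\mid\mathbf X])^2\to0$. Consequently, $\mathrm{adv}(\mathbf W)\to0$ for every method.*

*Proof.* In both cases $K\rho\le1-\epsilon$. The proof has three steps.

1) **Step 1:** If $\mathbf R$ has uniform marginals, then $\Psi(\mathbf R)-\Psi(\mathbf R_0)\le(1-\epsilon)NI(\mathbf R)$.
2) **Step 2:** Bound a truncated second moment.
3) **Step 3:** Compare with Lemma 4.

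**Proof of Step 1.** Let $\mathcal H_{\mathbf R}=\sum_{k,l}(R_{kl}-K^{-2})\mathcal H_{kl}$. Then

$$\Psi(\mathbf R)-\Psi(\mathbf R_0)=-\tfrac12\log\det(I-\mathcal H_{\mathbf R}).$$

By (4) and (A3), $\mathrm{Tr}\,\mathcal H_{\mathbf R}=0$. Since $R_{kl}\le1/K$, we have $\mathcal T_{\mathbf R}\preceq K\bar{\mathcal T}$, so $I-\mathcal H_{\mathbf R}\succeq\epsilon I$. We also have

$$I(\mathbf R)\ge\tfrac K2\|\mathbf R-\mathbf R_0\|_F^2, \tag{9}$$

because $(x\log x)''\ge K$ on $(0,1/K]$.

In case (ii), use $-\log(1-x)-x\le x^2/(2\epsilon)$ for $x\le1-\epsilon$. The difference is then at most

$$\frac{\mathrm{Tr}\,\mathcal H_{\mathbf R}^2}{4\epsilon}\le\frac{NK^2\Lambda}{2\epsilon}\|\mathbf R-\mathbf R_0\|_F^2\le\frac N2I(\mathbf R).$$

In case (i), $\mathbf R$ has diagonal entries $(1+q)/4$ and off-diagonal entries $(1-q)/4$. So $\mathcal H_{\mathbf R}=q\mathcal H$ with $\mathcal H=\mathcal H_{11}$, and $\mathrm{Tr}\,\mathcal H^2=2N\Lambda$.

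Left multiplication by the swapping matrix conjugates $\mathcal H$ to $-\mathcal H$, so the odd moments of $\mathcal H$ vanish. Positivity of the four operators $\mathcal T[\Sigma_k,\Sigma_l]$ gives $\pm\mathcal T[\Delta_1,\Delta_1]\preceq\bar{\mathcal T}$. Hence $\|\mathcal H\|\le\rho/(1-\rho)\le1/2$, and the difference equals

$$\sum_{j\ge1}\frac{q^{2j}\,\mathrm{Tr}\,\mathcal H^{2j}}{4j}\le N\Lambda\sum_{j\ge1}\frac{4^{1-j}q^{2j}}{2j}\le N\Lambda\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}=N\Lambda\,I(\mathbf R).$$

**Proof of Step 2.** Put $\sigma=N^{-1/5}$. Let $\mathcal E$ be the event that

- all class sizes are within $N^{3/4}$ of $N/K$;
- $\|\mathbf U^v\|^2\le(1+\sigma)d_v$ and $\|\mathbf s_i^v\|^2\le C\sqrt N$ for all $i,v$;
- $\|N^{-1}\sum_i\mathcal T[\mathbf s_i\mathbf s_i^T,K\bar\Sigma]\|\le1-\epsilon/2$.

The first two conditions fail with probability at most $e^{-\sqrt N/C}$, by Hoeffding's inequality and Gaussian tail bounds. The operator in the third has mean $K\bar{\mathcal T}$. Its summands are independent and positive semidefinite, with norm at most $C\max_v\|\mathbf s_i^v\|^2/N$. Truncating them and applying the matrix Chernoff bound [Tropp, 2012] shows that $\mathbb P(\mathcal E^c)\le e^{-\sqrt N/C}$.

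Take an independent copy of the model, marked by primes. Fix $z,z'$ satisfying the first condition, and let $\mathbf R$ be their table of joint frequencies. On $\mathcal E$, averaging $e^{\langle\mathbf S,\mathbf S'\rangle}$ over $\mathbf U'$ gives at most

$$\exp\Big(\frac{1+\sigma}2\sum_v\frac1{d_v}\Big\|\sum_i\mathbf s_i^v\mathbf s_i'^{vT}\Big\|_F^2\Big)=\mathbb E_{\mathbf M}\exp\Big(\sqrt{1+\sigma}\sum_i\mathbf s_i^T\tilde{\mathbf M}\mathbf s_i'\Big),$$

where $\mathbf M$ is standard Gaussian. Averaging over $\mathbf s'$ and $\mathbf M$ gives

$$\det\big(I-(1+\sigma)\hat{\mathcal T}\big)^{-1/2},\qquad\hat{\mathcal T}=N^{-1}\sum_i\mathcal T[\mathbf s_i\mathbf s_i^T,\Sigma_{z_i'}].$$

Since $\Sigma_l\preceq K\bar\Sigma$, we have $\|\hat{\mathcal T}\|\le1-\epsilon/2$ on $\mathcal E$. The last expression is therefore $\exp(\mathrm{Tr}\,\psi(\hat{\mathcal T})+o(N))$, where $\psi(x)=-\frac12\log(1-\min\{x,1-\epsilon/2\})$.

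We now drop $\mathcal E$ and average over $\mathbf s$. Write $\hat{\mathcal T}=\mathcal A^*\mathcal A$ with $\mathcal A\mathbf M=(\Sigma_{z_i'}^{1/2}\tilde{\mathbf M}^T\mathbf s_i)_i$. The operator $\mathcal A$ is linear in $\mathbf s$, and

$$\|\mathcal A\|_F^2=\sum_{i,v}\|\mathbf s_i^v\|^2\,\mathrm{tr}(\Sigma_{z_i'}^{vv})/d_v\le CN^{-1/2}\sum_i\|\mathbf s_i\|^2 .$$

By the Hoffman–Wielandt inequality, $\mathrm{Tr}\,\psi(\hat{\mathcal T})$ is a $CN^{1/4}$-Lipschitz function of the standard Gaussians generating $\mathbf s$. Gaussian concentration gives

$$\log\mathbb Ee^{\mathrm{Tr}\,\psi(\hat{\mathcal T})}\le\mathbb E\,\mathrm{Tr}\,\psi(\hat{\mathcal T})+C\sqrt N .$$

The mean of $\hat{\mathcal T}$ is $\mathcal T_{\mathbf R}$. For each of its $N$ independent summands, the trace is $O(1)$ in $L^2$ and the norm is $O(N^{-1/2})$ in $L^2$. Hence $\mathbb E\|\hat{\mathcal T}-\mathcal T_{\mathbf R}\|_F^2\le C\sqrt N$. Applying Hoffman–Wielandt again gives $\mathbb E\,\mathrm{Tr}\,\psi(\hat{\mathcal T})=\mathrm{Tr}\,\psi(\mathcal T_{\mathbf R})+O(N^{3/4})$.

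Finally, $\mathbf R$ is within $o(1)$ of a table $\tilde{\mathbf R}$ with uniform marginals. We conclude that, uniformly in $z,z'$,

$$\mathbb E\big[e^{\langle\mathbf S,\mathbf S'\rangle}\mathbf 1_{\mathcal E}\mid z,z'\big]\le e^{\Psi(\tilde{\mathbf R})+o(N)}. \tag{10}$$

**Proof of Step 3.** Add an auxiliary observation $\mathbf Y=\sqrt{\tau/N}\,\Pi+\text{noise}$, with fresh standard Gaussian noise and $\tau=\epsilon/(2K)$. It adds the term

$$\tfrac\tau N\langle\Pi,\Pi'\rangle=\tau K^2N\|\mathbf P\mathbf R\mathbf P\|_F^2\le\epsilon NI(\tilde{\mathbf R})+o(N)$$

to the exponent in (10), by (9). There are polynomially many tables, and each has probability at most $e^{-NI(\mathbf R)}$. By Step 1, the second moment of the joint signal conditioned on $\mathcal E$ is at most $e^{\Psi(\mathbf R_0)+o(N)}$.

Apply Lemma 3 to this conditioned signal. By convexity of relative entropy, the event $\mathcal E^c$ adds at most half the expected squared signal norm on $\mathcal E^c$, which is $o(1)$. Hence

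$$\mathrm{KL}(\mathbf X,\mathbf Y)\le\tfrac12\Psi(\mathbf R_0)+o(N).$$

The relative entropy to the standard Gaussian is at least half the squared norm of the mean. The chain rule and Lemma 4 therefore give

$$\frac\tau{2N}\sum_{i,j}\mathbb E\big(\mathbb E[\Pi_{ij}\mid\mathbf X]\big)^2\le\mathrm{KL}(\mathbf X,\mathbf Y)-\mathrm{KL}(\mathbf X)\le o(N).$$

Exchangeability proves the first claim, and Cauchy–Schwarz proves the second. □

**Remark 1.** *Under (A1), for two symmetric classes with $\rho\le1/3$, Theorems 1 and 3 show that $\Lambda=1$ is the exact threshold, both statistically and computationally. This covers Examples 1 and 2 with $K=2$, and Example 4, whenever $\rho\le1/3$.*

### 3.6 Comparison with Prior Works

Table 2 summarizes the closest results.

| Reference | Target | Multi-view | Converse |
|---|---|---|---|
| Soltanolkotabi *et al.*, 2014 | subspace preservation | × | none matching |
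| Kammoun and Couillet, 2023 | labels | × | one kernel |
| Wang, 2024 | subspace preservation | ✓ | one program |
| Yang *et al.*, 2026 | spikes | ✓ | all methods, for some priors |
| This paper | labels | ✓ | low degree; all methods under Theorem 3 |

Table 2: Comparison with related work.

**Comparison to [Wang, 2024].** ARP is deterministic and yields exact preservation for noiseless data. Our results concern a random noisy model and a weaker goal, so they do not contain it. In return, they identify when fusion succeeds although every single view fails.

**Comparison to [Kammoun and Couillet, 2023].** That work analyzes the spectrum of the kernel $\langle\mathbf x_i,\mathbf x_j\rangle^2$ for one view of a covariance mixture. Up to diagonal terms, our shortest beads sum to this kernel. In Example 1 with one view, using only those beads replaces $\Lambda$ by $(1-\rho)^2\Lambda$. Longer beads recover the missing factor, and Theorem 2 shows that low-degree polynomials can gain nothing further.

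**Comparison to [Yang *et al.*, 2026; Du *et al.*, 2026].** These works find sharp spectral thresholds for correlated spikes in multi-view and two-view models. Their target is the spikes themselves. Here the labels enter only through covariances, and they are recovered under (A2) without first estimating the subspaces.

**Techniques.** Self-avoiding walks with color coding follow Hopkins and Steurer [2017]. Cycle statistics for spiked matrices were studied by Banerjee and Ma [2018]. Conditioning on latent labels in the cumulant bound is related to [Even *et al.*, 2025], and Sohn and Wein [2025] obtained sharp low-degree estimation thresholds in other models. Second-moment bounds for clustering appear in [Banks *et al.*, 2018]. Lemma 3 is a direct consequence of Chen's convexity theorem.

## 4 Application to Multi-view Subspace Clustering

Under the hypotheses of Theorem 3, no affinity with entries in $[0,1]$ has a positive limiting advantage. This includes a rescaled affinity from joint sparse representation. Taking $W_{ij}=\mathbf 1\{\hat z_i=\hat z_j\}$ shows that every estimated cluster of linear size contains the true classes in asymptotically equal proportions.

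For example, take Example 1 with $K=V=2$, $\rho_v\le1/3$ and $\Lambda^{(1)}=\Lambda^{(2)}=2/3$. No method beats chance on either view, but a polynomial-time method does so on the pair. Far above the threshold, the affinity becomes nearly subspace-preserving.

**Corollary 1.** *Assume (A1)–(A3), and suppose that every $\mathbf B_\theta$ is a multiple of $\mathbf P$. This holds for $K=2$ and in Examples 1 and 2. Given the $\Sigma_k$, a polynomial-time algorithm returns a binary affinity with*

$$\mathbb P\big(W_{ij}\ne\mathbf 1\{z_i=z_j\}\big)\le\frac{C_K}{(1-\rho)^2\Lambda}+o(1),$$

*where $C_K$ depends only on $K$.*

*Proof.* Take $L=0$. Then $\mathbf F_0=\Lambda_0\mathbf P\otimes\mathbf P$, and comparing traces gives $\Lambda_0\ge(1-\rho)^2\Lambda$. We may assume $\Lambda_0\ge2$.

Put $\tilde\Pi=\hat\Pi_{12}/(K-1)$. Step 2 of Theorem 1 gives $\mathbb E\tilde\Pi\Pi_{12}=K-1+o(1)$. In Step 1, the remaining diagrams with $n=0$ contribute at most $K-1$ to $\mathbb E\tilde\Pi^2$. By (6), those with $n\ge1$ contribute at most $C_K/\Lambda_0$.

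Since $\mathbb E\Pi_{12}^2=K-1$, we get $\mathbb E(\tilde\Pi-\Pi_{12})^2\le C_K/\Lambda_0+o(1)$. Threshold at $K/2-1$ and apply Chebyshev's inequality. □

For identical views in Example 1, the threshold $\Lambda=1$ is reached at

$$V^*=\frac{2N(1-\rho)^2}{K^2r^2\rho^2}.$$

When $r$ is fixed, this is linear in $N$. Unlimited computation can do far better.

**Theorem 4.** *In Example 1, let the views be identical, with $r,\beta$ fixed and $N/d$ convergent, and suppose that $\lim\rho\in(1/K,1)$. For every $\eta>0$, a number of views independent of $N$ suffices for exhaustive search to mislabel at most $\eta N$ samples, up to a permutation of the classes, with probability tending to one. Yet the conclusion of Theorem 2 holds whenever $V\le(1-\epsilon)V^*$, for sufficiently small fixed $\epsilon$.*

*Proof.* The last claim follows from (2). For the first, maximize

$$\Phi(z')=\frac1{V\sqrt d}\sum_{v,l}\big\|[\mathbf x_i^v]_{i:\,z_i'=l}\big\|$$

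over labelings whose class sizes are within $N^{3/4}$ of $N/K$. Condition on $z$ being such a labeling and on matrices $\mathbf U^v$ with $\mathbf U^{vT}\mathbf U^v/d\to\mathbf I$. Constants in this proof may depend on the fixed parameters, but not on $V$.

Each $\Phi(z')$ is a $C/\sqrt{VN}$-Lipschitz function of the remaining standard Gaussians. By a union bound over $K^N$ labelings, all of them are within $C/\sqrt V$ of their means with probability tending to one.

Let $y=\lim N/(Kd)$, and let $\mathbf R$ be the table of $(z,z')$. After division by $\sqrt d$, the signal in block $l$ has squared top singular value $x_l+o(1)$, where $x_l=K\beta y\max_kR_{kl}$. By [Benaych-Georges and Nadakuditi, 2012], the norm of the noisy block is $h(x_l)+o(1)$, where

$$h(x)=\sqrt{(1+x)(y+x)/x}\ \ \text{for }x>\sqrt y,\qquad h(x)=1+\sqrt y\ \ \text{otherwise}.$$

Passing to subsequences shows that $\mathbb E\Phi(z')=\sum_lh(x_l)+o(1)$ uniformly in $z'$.

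We have $x_l\le\beta y+o(1)$, with equality for $z'=z$. The condition $\lim\rho>1/K$ means $\beta y>\sqrt y$, so $h$ is strictly increasing near $\beta y$. Every $z'$ that mislabels more than $\eta N$ samples therefore has a mean smaller than that of $z$ by a positive constant. Taking $V$ large completes the proof. □

## 5 Application to Multi-view Subspace Classification

We now classify a test sample from a few labeled samples and a pool of unlabeled ones, all drawn from (1).

**Theorem 5.** *Under the hypotheses of Theorem 1, one labeled sample suffices for a polynomial-time classifier to have accuracy at least $1/K+1/C$. Under the hypotheses of Theorem 3, every classifier with a fixed number of labeled samples has accuracy $1/K+o(1)$.*

*Proof.* For the first claim, give sample $j$ the known label $z_1$ with probability $W_{1j}$, and otherwise a uniformly random different label. The accuracy is $1/K+\mathbb E[W_{1j}\Pi_{1j}]/(K-1)$.

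For the second claim, draw $z'$ from the posterior given $\mathbf X$, and let $\mathbf R$ be the table of $(z,z')$. Theorem 3 gives $\mathbb E\Pi_{12}\Pi_{12}'\to0$, so $\mathbb E\|\mathbf P\mathbf R\mathbf P\|_F^2\to0$. Both marginals of $\mathbf R$ tend to uniform, so $\mathbf R\to\mathbf R_0$ in probability. For fixed $n$, exchangeability gives

$$\mathbb E\sum_{y\in[K]^n}\mathbb P\big((z_1,\dots,z_n)=y\mid\mathbf X\big)^2=\mathbb E(\mathrm{tr}\,\mathbf R)^n+o(1)\to K^{-n}.$$

Hence the posterior of any $n$ labels tends to the uniform law. Revealing $n-1$ of them does not help to predict the last. □

## 6 Conclusions

For weak, balanced Gaussian views, the top eigenvalue of the fusion matrix separates polynomial-time success from low-degree failure. For two symmetric classes with $\rho\le1/3$, it is the exact threshold for all methods. The formula accounts for both consistent and complementary information, and it gives cases in which fusion provably succeeds while every single view fails.

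The results have limits. The algorithm needs the latent covariances, and its running time has a large exponent. Outside the range of Theorem 3, our converse covers only low-degree polynomials. The threshold marks when some distinction between classes becomes recoverable, which need not separate every pair of classes. Unbalanced classes, views above the spectral threshold and exact subspace preservation under noise are not treated here.

## References

[Alon *et al.*, 1995] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

[Baik *et al.*, 2005] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33(5), 2005.

[Banerjee and Ma, 2018] D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint, 2018.

[Banks *et al.*, 2018] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 64(7), 2018.

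[Benaych-Georges and Nadakuditi, 2012] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

[Chen, 2024] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2024.

[Du *et al.*, 2026] H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11), 2013.

[Even *et al.*, 2025] B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. Preprint, 2025.

[Finner, 1992] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.

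[Guo *et al.*, 2005] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.

[Hopkins and Steurer, 2017] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. In *FOCS*, 2017.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, 2021.

[Kammoun and Couillet, 2023] A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. *Electron. J. Stat.*, 17(1), 2023.

[Schramm and Wein, 2022] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50(3), 2022.

[Shekhar *et al.*, 2013] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(1), 2013.

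[Sohn and Wein, 2025] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

[Soltanolkotabi *et al.*, 2014] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Ann. Statist.*, 42(2), 2014.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[Wang and Xu, 2016] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *J. Mach. Learn. Res.*, 17(12), 2016.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: Regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

[Yang *et al.*, 2026] X. Yang, S. Sen, and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
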